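\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newcommand{\bh}{\widehat\beta}
\newcommand{\bt}{\widetilde\beta}
\newcommand{\It}{\widetilde I}
\newcommand{\A}{\mathcal A}
\newcommand{\T}{^{\mathsf T}}

\title{A short proof of the oracle property and familywise error control for sparse multiple regulation testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse multiple regulation testing, proposed by Agniel, Liao and Cai, identifies which of several outcomes are associated with each predictor. Its guarantees rest on the oracle property of an adaptive hierarchical lasso estimator. We derive this property from one first-order identity and one evaluation of the objective function, at the unpenalized estimate. Sparsistency follows before any rate of convergence is established, and the proof covers all global minimizers and all root-$n$ consistent local minimizers. The validity of perturbation resampling and the vanishing of the familywise error rate are short consequences. We also show that the original statement omits a necessary lower bound on the tuning parameter, and we determine the nonrandom tuning sequences in its stated range for which it is true.
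\end{abstract}

\section{Introduction}

Studies that record several related phenotypes often ask which of them a given marker affects. Agniel, Liao and Cai \cite{ALC} answer this question with sparse multiple regulation testing (SMRT), which combines a hierarchically penalized estimator with a stepdown test. Their main theorem is the \emph{oracle property} of the estimator: with probability tending to one all null effects are estimated as zero, and the other estimates have the normal limit they would have if the null effects were known. From this they obtain a familywise error rate (FWER) that tends to zero.

Their proof follows the plan of Fan and Li \cite{FL}. It first locates a root-$n$ consistent local minimizer by bounding the objective on a small sphere, then shows that this minimizer is sparse, and then expands it. At each stage the required estimate on the penalty is taken from Zhou and Zhu \cite{ZZ}. The shortest proofs we know for related estimators are those of Suzuki and Yoshida \cite{SY} and Ghosh, Gupta and Ghosh \cite{GGG}, which treat global minimizers for penalties that separate over coordinates. They also begin with a rate, obtained by comparison with the true parameter and a bound on the increment of the penalty. The hierarchical penalty brings a further difficulty, because the penalty on one coefficient weakens as the other coefficients of the same predictor grow.

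We compare the minimizer with the \emph{unpenalized estimate} instead. There the loss is zero and the adaptive weights cancel, so the value of the objective is explicit. This one comparison bounds both the gradient of the loss and the interaction between coefficients. The first-order condition then gives a deterministic threshold: a coefficient can be selected only if its unpenalized estimate is large. The same first-order condition gives asymptotic normality. No preliminary root-$n$ rate, localization argument or bound on increments of the penalty is needed.

The closest idea we know is in Amann and Schneider \cite[Lemma 1]{AS}, who bound the difference between the adaptive lasso and least squares deterministically. Measuring coefficients relative to an initial estimate goes back to Breiman \cite{Br}. Excluding null coefficients through first-order conditions is standard \cite{FL,Zou}, and our final linear solve is the usual one for least squares approximations \cite{WL,SY}. Our contribution is the threshold inequality for the hierarchical penalty and the shorter proof it permits.

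Section \ref{overview} recalls SMRT. Sections \ref{inference} and \ref{testing} state the results on estimation and testing, and section \ref{discussion} discusses their scope. Proofs are in the appendices; the main argument is appendices \ref{identity}--\ref{normality}.

\section{Overview of SMRT}\label{overview}

The data $\mathbb V$ are $n$ independent, identically distributed observations of $p$ predictors $x$ and $M$ outcomes $y^{(m)}$, with $p$ and $M$ fixed. Each outcome follows a transformation model
\[
P(y^{(m)}\le y\mid x)=g^{(m)}\{x\T\beta_0^{(m)}+h^{(m)}(y)\},
\]
with known link $g^{(m)}$ and unknown increasing $h^{(m)}$. The dependence among outcomes is arbitrary. We stack the coefficients into $\beta_0\in\mathbb R^{pM}$ and index its coordinates by $a=(j,m)$, for predictor $j$ and outcome $m$. Let $\A=\{a:\beta_{0a}\ne0\}$.

Let $\bt$ be the stacked maximum profile likelihood estimate, and let $\It$ be the block diagonal, positive semidefinite matrix of observed profile informations. For a possibly data-dependent $\lambda>0$, the SMRT estimator minimizes
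\[
(\beta-\bt)\T\It(\beta-\bt)+\sum_j d_j+\lambda\sum_a|\alpha_a|/|\bt_a|,
\qquad \beta_{(j,m)}=d_j\alpha_{(j,m)},\quad d_j\ge0 .
\]
Since $\inf_{d>0}(d+\lambda S/d)=2\sqrt{\lambda S}$, minimizing over the factorization leaves
\begin{equation}\label{Q}
Q(\beta)=(\beta-\bt)\T\It(\beta-\bt)+2\sqrt\lambda\sum_{j=1}^p S_j(\beta)^{1/2},
\qquad S_j(\beta)=\sum_{m=1}^M\frac{|\beta_{(j,m)}|}{|\bt_{(j,m)}|}.
\end{equation}
This is the objective analyzed in \cite{ALC}, where the factor $2$ is absorbed into the tuning parameter. If $\bt_a=0$, we fix $\beta_a=0$ and omit that term of $S_j$. The function $Q$ is continuous and coercive, so it has a global minimizer. All choices of minimizer are taken to be measurable.

To test $H_a:\beta_{0a}=0$, SMRT uses $t_a=\sqrt n|\bh_a|/\widetilde\sigma_a$, where $\bh$ is the penalized estimate and $\widetilde\sigma_a>0$ is a standard error. Fix a predictor and an integer $1\le k\le M$, and order the predictor's $M$ statistics from largest to smallest. For $l=k,\dots,M$ in turn, the $l$th statistic is compared with a cutoff. If it strictly exceeds the cutoff, the first $l$ hypotheses are rejected; otherwise testing stops. Each cutoff is the $\psi$th quantile of maxima of nonnegative reference statistics, obtained for example by permutation or resampling.

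A version for all predictors sets aside the $k-1$ largest statistics of each predictor and applies the stepdown test to the pooled remainder. A hypothesis that was set aside is rejected when one of the same predictor's pooled hypotheses is.

\section{Inference about $\bh$}\label{inference}

\subsection{Asymptotic theory}

We work under the regularity conditions (C1)--(C2) of appendix \ref{conditions}, which concern only the unpenalized fit. With $I$ the limiting information and $\Sigma$ the covariance of the stacked scores, put $V=I_{\A\A}^{-1}\Sigma_{\A\A}I_{\A\A}^{-1}$. The oracle property consists of
\begin{itemize}
\item[(a)] root-$n$ consistency: $\bh-\beta_0=O_p(n^{-1/2})$;
\item[(b)] sparsistency: $P(\bh_{\A^c}=0)\to1$;
\item[(c)] asymptotic normality: $\sqrt n(\bh_\A-\beta_{0\A})\to N(0,V)$ in distribution.
\end{itemize}
Section 3.1 of \cite{ALC} asserts that some local minimizer has these properties whenever $n^{-1}\sqrt\lambda=o_p(n^{-1/2})$, that is, whenever $\lambda=o_p(n)$. An upper bound on $\lambda$ cannot suffice, since $\lambda=0$ returns $\bt$. To state the correct result, call a predictor \emph{mixed} if it has both a null and a non-null effect.

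\begin{theorem}\label{main}
Assume (C1)--(C2), $\lambda>0$ and $\lambda=o_p(n)$.
\begin{itemize}
\item[(i)] If $\lambda\to_p\infty$, then every global minimizer of $Q$ satisfies (a)--(c). So does every root-$n$ consistent local minimizer.
\item[(ii)] If no predictor is mixed, then some local minimizer satisfies (a)--(c), with no further condition on $\lambda$.
\item[(iii)] If some predictor is mixed, and $\lambda$ is nonrandom and does not tend to infinity, then no local minimizer satisfies both (a) and (b).
\end{itemize}
\end{theorem}

Part (i) is the main theorem of \cite{ALC} with the missing condition supplied, and is proved in appendix \ref{proof}. Parts (ii) and (iii), proved in appendix \ref{tuning}, show that the correction loses nothing: for nonrandom $0<\lambda=o(n)$, the original assertion holds exactly in cases (i) and (ii). Theorem 4 of \cite{ZZ}, on which \cite{ALC} relies, does contain a lower bound. In fixed dimension and with the present weights it is the stronger requirement $\lambda/\sqrt n\to_p\infty$.

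\subsection{Estimating the variability in $\bh$}

Let $G_1,\dots,G_n$ be independent, identically distributed positive variables with mean and variance one, independent of $\mathbb V$. With $\widetilde\varphi_i$ the estimated score of subject $i$, the perturbed initial estimate of \cite{ALC} is
\[
\bt^*=\bt+\It^{-1}\sum_{i=1}^n\widetilde\varphi_i(G_i-1).
\]
Let $Q^*$ be \eqref{Q} with $\bt^*$ in place of $\bt$, in both the loss and the weights.

\begin{theorem}\label{resample}
Assume (C1)--(C3), $\lambda\to_p\infty$ and $\lambda=o_p(n)$, and let $\bh$ and $\bh^*$ be global minimizers of $Q$ and $Q^*$. Then $\bh^*$ is root-$n$ consistent and $P(\bh^*_{\A^c}=0\mid\mathbb V)\to_p1$. The conditional law of $\sqrt n(\bh^*_\A-\bh_\A)$ given $\mathbb V$ converges weakly, in probability, to $N(0,V)$. In the setting of Theorem \ref{main}(ii), the same conclusions hold under (C3) for the local minimizers constructed there.
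\end{theorem}

The proof, in appendix \ref{perturbation}, applies one expansion twice and subtracts.

\section{Testing}\label{testing}

Let FWER denote the probability that a true $H_a$ is rejected by either version of SMRT.

\begin{theorem}\label{fwer}
For every $k$, $\psi$ and reference distribution, $\mathrm{FWER}\le P(\bh_{\A^c}\ne0)$. In particular, the FWER tends to zero for every sparsistent estimator. If $\bh$ is a global minimizer of $Q$, then for every $n$ and every $\lambda>0$,
\begin{equation}\label{finite}
\mathrm{FWER}\le P\left\{\It_{aa}\bt_a^2\ge\frac{\sqrt\lambda}{(2p\sqrt M)^3}\ \text{ for some }a\in\A^c\right\}.
\end{equation}
\end{theorem}

That sparsistency forces the FWER to zero is the observation of \cite{ALC}. The proof in appendix \ref{stepdown} dispenses with their appeal to the theory of sequential rejection and with their separate treatment of $k>1$. Under (C1)--(C2), the bound \eqref{finite} tends to zero whenever $\lambda\to_p\infty$, however fast.

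\section{Discussion}\label{discussion}

The proof uses the initial estimate only through its root-$n$ consistency until the final central limit step. It therefore applies unchanged to censored outcomes, or to other initial estimators, whenever (C1)--(C2) hold.

As in \cite{ALC}, the limit theorems concern the quadratic approximation \eqref{Q} at a fixed $\beta_0$. We do not claim that the BIC rule of that paper selects a divergent $\lambda$, or that its alternating algorithm finds a global minimizer. The constant in \eqref{finite} is crude, so the bound does not replace finite-sample calibration of the cutoffs.

\appendix

\section{Regularity conditions}\label{conditions}

Let $\varphi_i$ be the stacked efficient scores of subject $i$. These vectors are independent and identically distributed, with mean zero and covariance $\Sigma$. The diagonal blocks of $\Sigma$ are the efficient informations $I^{(m)}$, which are positive definite. Put $I=\operatorname{diag}(I^{(1)},\dots,I^{(M)})$. We use
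\begin{itemize}
\item[(C1)] $\sqrt n(\bt-\beta_0)=I^{-1}n^{-1/2}\sum_i\varphi_i+o_p(1)$;
\item[(C2)] $\It/n\to_p I$;
\item[(C3)] for resampling only, $n^{-1}\sum_i\|\widetilde\varphi_i-\varphi_i\|^2\to_p0$.
\end{itemize}
Condition (C1) is the conclusion of Murphy and van der Vaart \cite[Theorem 1 and Corollary 1]{MV} for a consistent maximum profile likelihood estimator, applied to each outcome under the conditions reproduced in \cite[appendix A]{ALC}. Conditions (C2) and (C3) say that the estimated information and scores are consistent. The proofs in \cite{ALC} likewise take this consistency as given.

By (C1), $\sqrt n(\bt-\beta_0)$ converges to a centered normal vector $Z$. Each block $Z^{(m)}$ has the nonsingular covariance $(I^{(m)})^{-1}$.

\section{Proof of sparsistency and asymptotic normality}\label{proof}

\subsection{A first-order identity}\label{identity}

Let $\bh$ be a local minimizer of $Q$, and write
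\[
r=\It(\bt-\bh),\qquad S_j=S_j(\bh),\qquad C=Q(\bh)/\sqrt\lambda .
\]
If $\bh$ is a global minimizer, then $Q(\bh)\le Q(\bt)$ and $S_j(\bt)\le M$ give
\begin{equation}\label{C}
C\le2p\sqrt M .
\end{equation}
Suppose that $\bh_a\ne0$, where $a=(j,m)$. Then $Q$ is differentiable in this coordinate, with derivative $-2r_a+\sqrt{\lambda/S_j}\,\operatorname{sign}(\bh_a)/|\bt_a|$. The derivative vanishes, so
\begin{equation}\label{key}
4S_j\,r_a^2\,\bt_a^2=\lambda .
\end{equation}

\subsection{Sparsistency}\label{sparsistency}

Each term of $Q(\bh)$ is nonnegative, and so is at most $C\sqrt\lambda$. Hence $4S_j\le C^2$ and, by the Cauchy--Schwarz inequality,
\[
r_a^2\le\It_{aa}\,(\bh-\bt)\T\It(\bh-\bt)\le\It_{aa}\,C\sqrt\lambda .
\]
Substituting these two bounds in \eqref{key} gives the threshold
\begin{equation}\label{threshold}
\bh_a\ne0\quad\Longrightarrow\quad\sqrt\lambda\le C^3\,\It_{aa}\bt_a^2 .
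\end{equation}
For $a\in\A^c$ we have $\It_{aa}\bt_a^2=O_p(1)$. Thus (b) holds whenever $C=O_p(1)$ and $\lambda\to_p\infty$.

\subsection{Asymptotic normality}\label{normality}

Since $(\bh-\bt)\T\It(\bh-\bt)\le C\sqrt\lambda=o_p(n)$, condition (C2) shows that $\bh$ is consistent. The rest of this subsection uses only that $\bh$ is a consistent, sparsistent local minimizer and that $\lambda=o_p(n)$.

For $a\in\A$, we have $\bh_a\ne0$ with probability tending to one. Then \eqref{key} and $S_j\ge|\bh_a/\bt_a|$ give
\[
r_a^2\le\frac{\lambda}{4|\bh_a\bt_a|}=o_p(n).
\]
On the event $\bh_{\A^c}=0$, the definition of $r$ reads
$\It_{\A\A}(\bh_\A-\beta_{0\A})=\{\It(\bt-\beta_0)\}_\A-r_\A$. Dividing by $\sqrt n$ and using (C2),
\begin{equation}\label{expansion}
\sqrt n(\bh_\A-\beta_{0\A})=I_{\A\A}^{-1}\{I\sqrt n(\bt-\beta_0)\}_\A+o_p(1).
\end{equation}
By (C1) the right side is $I_{\A\A}^{-1}n^{-1/2}\sum_i\varphi_{i\A}+o_p(1)$, and the central limit theorem gives (c). Together, (b) and (c) imply (a). In view of \eqref{C}, this proves Theorem \ref{main}(i) for global minimizers.

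\subsection{Local minimizers}

If $\bh$ is a root-$n$ consistent local minimizer, the quadratic term of $Q(\bh)$ is $O_p(1)$. So is every ratio $|\bh_a/\bt_a|$: it tends to one for $a\in\A$, and for $a\in\A^c$ the limit $Z_a$ of $\sqrt n\bt_a$ is nonzero almost surely. As $\lambda\to_p\infty$, we again have $C=O_p(1)$, and the same proof applies. \qed

\section{Perturbation resampling}\label{perturbation}

We prove Theorem \ref{resample}. Put $W_n=n^{-1/2}\sum_i\widetilde\varphi_i(G_i-1)$ and $W_n^0=n^{-1/2}\sum_i\varphi_i(G_i-1)$. The conditional multiplier central limit theorem \cite[Lemma 2.9.5]{VW} applies to independent, identically distributed centered vectors with finite covariance $\Sigma$ and to an independent sequence of independent, identically distributed multipliers with mean zero and variance one. It states that $W_n^0$ converges in distribution to $N(0,\Sigma)$, conditionally on almost every data sequence. By (C3),
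\[
E(\|W_n-W_n^0\|^2\mid\mathbb V)=n^{-1}\sum_i\|\widetilde\varphi_i-\varphi_i\|^2\to_p0 .
\]
Under the joint law of the data and multipliers, it follows that $\sqrt n(\bt^*-\bt)=I^{-1}W_n^0+o_p(1)=O_p(1)$.

The proofs of (b) and \eqref{expansion} for global minimizers use nothing about $\bt$ except root-$n$ consistency. The same is true for the minimizer in appendix \ref{unmixed}. They therefore apply to $\bt^*$ and $\bh^*$, so $\bh^*$ is sparsistent and root-$n$ consistent under the joint law. Subtracting the two versions of \eqref{expansion} gives
\[
\sqrt n(\bh^*_\A-\bh_\A)=I_{\A\A}^{-1}W^0_{n\A}+o_p(1).
\]
By Markov's inequality, events whose joint probabilities tend to zero have conditional probabilities tending to zero in probability. Both conditional assertions follow. \qed

\section{Justification of the stepdown procedure}\label{stepdown}

We prove Theorem \ref{fwer}. In either version of SMRT, the statistic of a rejected hypothesis $H_a$ is at least as large as a statistic that strictly exceeded a nonnegative cutoff. Hence $t_a>0$, and so $\bh_a\ne0$. A false rejection thus implies $\bh_{\A^c}\ne0$. Combining this with \eqref{C} and \eqref{threshold} gives \eqref{finite}. \qed

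\section{The lower bound on the tuning parameter}\label{tuning}

\subsection{No mixed predictor}\label{unmixed}

We prove Theorem \ref{main}(ii). Write $\beta=(u,v)$ with $u=\beta_\A$ and $v=\beta_{\A^c}$, and let $\bh$ minimize $Q$ subject to $v=0$. Then
\[
Q(\bh)\le Q(\bt_\A,0)\le O_p(1)+2p\sqrt{M\lambda}=o_p(n),
\]
so $\bh$ is consistent. Since no predictor is mixed, the penalty is a function of $u$ plus a function of $v$. The latter is at least $c\|v\|^{1/2}$, and the loss is locally Lipschitz. Thus, for $(u,v)$ near $\bh$,
\[
Q(u,v)\ge Q(u,0)+c\|v\|^{1/2}-c'\|v\|\ge Q(u,0)\ge Q(\bh),
\]
where $c,c'>0$ may depend on the data. So $\bh$ is a consistent, sparsistent local minimizer of $Q$, and appendix \ref{normality} applies. \qed

\subsection{A mixed predictor}

We prove Theorem \ref{main}(iii), by an argument in the spirit of the inconsistency result for the lasso in \cite{Zou}. Pass to a subsequence on which $\lambda\le L$ for a constant $L$, and suppose that a local minimizer $\bh$ satisfies (a) and (b). Let $a=(j,m)$ be a null coordinate of a mixed predictor.

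With probability tending to one, $\bh_a=0$, $\bt_a\ne0$ and $S_j\ge1/4$; the last holds because predictor $j$ has a non-null effect. The two directional derivatives of $Q$ along coordinate $a$ are then $\pm2r_a+\sqrt{\lambda/S_j}/|\bt_a|$. Both are nonnegative, so
\begin{equation}\label{bounded}
P(|r_a\bt_a|\le\sqrt L)\to1 .
\end{equation}

On the other hand, \eqref{expansion} holds. Together with (b) it gives
\[
(n^{-1/2}r_{\A^c},\sqrt n\bt_a)\to(JZ_{\A^c},Z_a)\ \text{ in distribution},
\qquad J=I_{\A^c\A^c}-I_{\A^c\A}I_{\A\A}^{-1}I_{\A\A^c}.
\]
The Schur complement $J$ is positive definite and block diagonal by outcome. Hence $r_a\bt_a$ converges in distribution to $(JZ_{\A^c})_aZ_a$, a quadratic form in $Z^{(m)}$ in which $Z_a^2$ has coefficient $J_{aa}>0$. Since $Z^{(m)}$ has an everywhere positive density, this limit exceeds $\sqrt L$ with positive probability. By the portmanteau theorem, this contradicts \eqref{bounded}. \qed

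\end{document}
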